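\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Lc}{\mathcal L}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dif}{\mathrm d}
\newcommand{\e}{\varepsilon}

\begin{document}
\title[Poisson midpoint Langevin Monte Carlo with decreasing steps]{Poisson randomized midpoint Langevin Monte Carlo with decreasing steps: cube-root dimension dependence in relative entropy}
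\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Poisson randomized midpoint Langevin Monte Carlo (PRLMC) for a target $\pi\propto e^{-U}$ on $\R^d$, assuming only a Lipschitz gradient and a log-Sobolev inequality, with condition number $\kappa$. We prove non-asymptotic bounds in relative entropy and in 2-Wasserstein distance for non-increasing step sizes. When the final steps decrease linearly, the algorithm of Kandasamy and Nagaraj reaches relative entropy $\e^2$ in $\widetilde O(\kappa d^{1/3}\e^{-2/3})$ steps if $U$ is convex, and in $\widetilde O(\kappa^{4/3}d^{1/3}\e^{-2/3})$ steps in general. The best earlier bound had dimension dependence $d^{2/3}$, in the weaker Wasserstein distance. We show that no sequence of small steps improves the exponent $1/3$, and that constant steps cannot go below $1/2$. We also extend the results of Shen and Su on ergodicity, stationary bias and decreasing steps: convexity and third derivatives are no longer needed, and the dimension factor drops from $d$ to $\sqrt d$.
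\end{abstract}
\maketitle

\section{Introduction}
This paper concerns the accuracy of Markov chains obtained by discretizing the Langevin diffusion
\begin{equation}\label{ld}
\dif X_t=-\nabla U(X_t)\dif t+\sqrt2\,\dif B_t ,
\end{equation}
whose invariant law is $\pi(\dif x)\propto e^{-U(x)}\dif x$. The Euler scheme for \eqref{ld} is the unadjusted Langevin algorithm (ULA); see \cite{Da,DM} for its non-asymptotic theory. If $U$ is $m$-strongly convex and $\nabla U$ is $L$-Lipschitz, Pedrotti and Whalley \cite{PW} proved that ULA with step $\eta$ has 2-Wasserstein bias at most $6L\eta\sqrt{d/m}$. Hence $\widetilde O(\kappa\sqrt d/\e)$ steps give $\sqrt m\,W_2\le\e$, where $\kappa=L/m$.

The randomized midpoint method of Shen and Lee \cite{SL} evaluates the gradient at a random time inside each step. For bounded $\kappa$, its overdamped version has complexity $\widetilde O(\sqrt d/\e)$ in $W_2$ \cite{HBE,YKD} and in the square root of relative entropy \cite{AC}. Kandasamy and Nagaraj \cite{KN} replaced the random time by a random subset of a grid, which gives the PRLMC. Fix an integer $K\ge1$ and steps $\gamma_k>0$, and put
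\[
t_k=\gamma_1+\dots+\gamma_k,\qquad s_{k,i}=i\gamma_k/K,\qquad t_{k,i}=t_{k-1}+s_{k,i}.
\]
Let the \emph{marks} $H_{k,i}$ be i.i.d.\ Bernoulli variables with parameter $1/K$, independent of $B$. From an independent initial state $Y_0$, define
\begin{equation}\label{prlmc}
\begin{aligned}
\hat Y_{k,i}&=Y_{k-1}-s_{k,i}\nabla U(Y_{k-1})+\sqrt2\,\beta_{k,i},\qquad 0\le i\le K-1,\\
Y_k&=Y_{k-1}-\gamma_k\nabla U(Y_{k-1})-\gamma_k\sum_{i=0}^{K-1}H_{k,i}\{\nabla U(\hat Y_{k,i})-\nabla U(Y_{k-1})\}\\
&\qquad+\sqrt2\,(B_{t_k}-B_{t_{k-1}}).
\end{aligned}
\end{equation}
A step uses fewer than two gradients on average, whatever the value of $K$. Two choices of the midpoint noise occur in the literature, and we treat both.
\begin{itemize}
\item[(S)] \emph{Shared noise}, as in \cite{KN,SN,CCLZ}: $\beta_{k,i}=B_{t_{k,i}}-B_{t_{k-1}}$.
\item[(I)] \emph{Independent noise}, as in \cite{SS}: $\beta_{k,i}=\sqrt{s_{k,i}}\,\zeta_{k,i}$ with $\zeta_{k,i}\sim N(0,I)$. The arrays $(\zeta_{k,i})_i$ are i.i.d.\ in $k$ and independent of $B$ and the marks. Any dependence inside an array is allowed.
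\end{itemize}

Our starting point is the work of Shen and Su \cite{SS} on (I), for strongly convex $U$ with Lipschitz gradient. They proved that the chain with constant step $\eta$ converges geometrically to a law $\pi_\eta$, and that $W_2(\pi_\eta,\pi)=O(\sqrt{d\eta})$. If moreover $\nabla^3U$ is bounded, they obtained $W_2(\pi_\eta,\pi)=O(d\eta)$ and first-order bounds for decreasing steps.

For (S), Kandasamy and Nagaraj \cite{KN} obtained the complexity $\widetilde O(\kappa^{3/2}d^{3/4}/\e)$ in total variation under a log-Sobolev inequality. Srinivasan and Nagaraj \cite{SN} obtained $\widetilde O((\kappa^{4/3}d^{1/3}+\kappa d^{2/3})\e^{-2/3})$ in $W_2$ under strong convexity. Chen, Chewi, Lu and Zhang \cite{CCLZ} proved a $W_2$ lower bound of order $d^{1/3}\e^{-1/3}$ for constant steps, and left the gap open. They also proved the $W_2$ complexity $\widetilde O(\kappa^{4/3}d^{1/3}\e^{-2/3})$ for the Heun discretization of \eqref{ld}.

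We make the following contributions.

(1) We bound the relative entropy and the $W_2$ error of PRLMC for non-increasing steps, both noise models and every $K$ (Theorem \ref{main}). For the chain of \cite{SS} this gives geometric ergodicity, bias $O(\sqrt d\,\eta)$ and decreasing-step error $O(\sqrt d\,\gamma_n)$, without convexity or third derivatives.

(2) Under (S), with a linearly decreasing final phase, relative entropy $\e^2$ is reached in $\widetilde O(\kappa d^{1/3}\e^{-2/3})$ steps for convex $U$ (Corollary \ref{taper}). This closes the gap in $d$ left in \cite{CCLZ}, and does so in a stronger sense than $W_2$. It also improves on the bound for the Heun scheme, in the error criterion and in $\kappa$.

(3) The exponent $1/3$ is optimal among all sequences of small steps, whereas constant steps need $\sqrt d/\log d$ iterations in total variation (Theorem \ref{lower}). So decreasing the steps gains a power of the dimension.

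These are statements about discretizations of \eqref{ld}. Samplers of other kinds have equal or better dimension dependence; see \cite{ACZ,CCLZ,CCRZ} for underdamped methods and \cite{OAI} for query complexity with unrestricted computation. We do not determine the optimal power of $\e$.

The main step is a new coupling. The marks create a centred quadrature error, which is of order $\sqrt d\,\gamma$ after unit time for steps of size $\gamma$. We absorb it into the driving noise by a flow that preserves the Gaussian measure exactly. What remains is of order $\sqrt d\,\gamma^{3/2}$, up to a logarithm. The coupling works from an arbitrary starting point, so it can be combined with the smoothing of the diffusion on blocks of geometrically decreasing length. This yields relative entropy.

Several ingredients are borrowed. Hiding the midpoint error in the Gaussian noise is the idea of \cite{KN,SN}, who do so one substep at a time. Dyadic couplings for SDE schemes go back to Davie \cite{Dav}, and measure-preserving flows on Gaussian space are classical \cite{HUZ}. We use a discrete form of Wang's integration by parts formula \cite{Wa}, the forward--backward martingale decomposition of Lyons and Zheng \cite{LZ}, and the regularity and cross-regularity viewpoint of Altschuler and Chewi \cite{AC}.

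\textbf{Notations.} We write $\mu_n=\Lc(Y_n)$ for the law of $Y_n$, $(P_t)$ for the semigroup of \eqref{ld}, $\|\cdot\|_p$ for the $L^p$ norm, and $\KL(\mu|\nu)=\int\log\frac{\dif\mu}{\dif\nu}\dif\mu$. Total variation is $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The number $N_k=\sum_iH_{k,i}$ satisfies $\E e^{\lambda N_k}\le\exp(e^\lambda-1)$ for every $K$. The letters $C,c$ denote positive absolute constants, and $\widetilde O$ hides logarithmic factors. Our $\kappa=L/m$ differs from the $\kappa$ of \cite{SS}.

Section \ref{s2} states the results. Section \ref{s3} compares PRLMC with the diffusion on a finite horizon. Section \ref{s4} proves the upper bounds and Section \ref{s5} the lower bounds. The Appendix contains the remaining proofs of auxiliary results.

\section{Assumptions and Main Results}\label{s2}

\begin{assumption}\label{A1}
(i) $\nabla U$ is $L$-Lipschitz.

(ii) $\pi$ satisfies the log-Sobolev inequality
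$\KL(\mu|\pi)\le\frac1{2m}\int|\nabla\log\frac{\dif\mu}{\dif\pi}|^2\dif\mu$.
\end{assumption}

\begin{remark}
Strong convexity with constant $m$ implies (ii). In turn, (ii) implies
\begin{equation}\label{lsi}
\KL(\mu P_t|\pi)\le e^{-2mt}\KL(\mu|\pi),\qquad mW_2^2(\mu,\pi)\le2\KL(\mu|\pi);
\end{equation}
see \cite{BGL}. The variance of a coordinate under $\pi$ lies in $[1/L,1/m]$, so $\kappa\ge1$.
\end{remark}

Throughout the paper,
\[
\theta=\begin{cases}1/K&\text{under (S)},\\ 1&\text{under (I)},\end{cases}
\qquad
(\tau_*,\chi)=\begin{cases}(1/m,\ \log(e\kappa))&\text{if $U$ is convex},\\ (1/L,\ \kappa)&\text{otherwise}.\end{cases}
\]
The error made by steps of size $\gamma$ on the time scale $\tau\ge\gamma$ is measured by
\[
\Ec(\gamma,\tau)=L^2\gamma^2\Big\{\theta^2\log(e+L\tau)+\Big(L\gamma+\frac\gamma\tau\Big)\log\frac{e\tau}\gamma\Big\},
\qquad \Ec_*(\gamma)=\Ec(\gamma,\tau_*).
\]
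Up to logarithms, $\Ec_*(\gamma)$ equals $\theta^2(L\gamma)^2+(L\gamma)^3$.

\begin{assumption}\label{A2}
(i) $\gamma_{k+1}\le\gamma_k\le2\gamma_{k+1}$ for all $k$.

(ii) $L\gamma_1\le c_0$ and $\chi\Ec_*(\gamma_1)\le c_0$, where $c_0$ is a small absolute constant.
\end{assumption}

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $R=d+W_2^2(\mu_0,\pi)/\gamma_1$ be finite. For $n\ge1$ put $\tau_k=\min\{\tau_*,t_n-t_{k-1}\}$. Then, for both noise models and every $K\ge1$,
\begin{align}
\KL(\mu_n|\pi)&\le CRe^{-mt_n}+Cd\sum_{k=1}^ne^{-m(t_n-t_k)}\frac{\gamma_k}{\tau_k}\,\Ec(\gamma_k,\tau_k),\label{mKL}\\
mW_2^2(\mu_n,\pi)&\le CRe^{-mt_n}+Cd\sum_{k=1}^ne^{-m(t_n-t_k)}\frac{\gamma_k}{\tau_*}\,\Ec_*(\gamma_k).\label{mW}
\end{align}
\end{theorem}

The sum in \eqref{mKL} gives extra weight to the last steps. This suggests the sequence
\begin{equation}\label{sched}
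\gamma_k=\eta\min\{1,\ L\eta(n+1-k)\},\qquad 1\le k\le n,\quad n\ge1/(L\eta).
\end{equation}

\begin{corollary}\label{taper}
Let Assumption \ref{A1} hold, and let $\gamma_1=\eta$ satisfy Assumption \ref{A2}(ii). With the steps \eqref{sched},
\begin{equation}\label{tKL}
\KL(\mu_n|\pi)\le CRe^{-mn\eta}+C\chi d\,\Ec_*(\eta).
\end{equation}
In particular, under (S), for each $\e\in(0,1]$ there is $\eta$ such that, for every $K\ge(L\eta)^{-1/2}$, we have $\KL(\mu_n|\pi)\le\e^2$ with
\[
n\le C\kappa\Big(\frac{\chi d}{\e^2}\log\frac{e\kappa d}\e\Big)^{1/3}\log\frac{eR}{\e^2}
=\begin{cases}\widetilde O(\kappa d^{1/3}\e^{-2/3})&\text{if $U$ is convex},\\
\widetilde O(\kappa^{4/3}d^{1/3}\e^{-2/3})&\text{otherwise}.\end{cases}
\]
\end{corollary}

By Pinsker's inequality and \eqref{lsi}, the same output satisfies $\TV(\mu_n,\pi)\le\e$ and $mW_2^2(\mu_n,\pi)\le2\e^2$. The next two corollaries treat the step sequences considered in \cite{SS}.

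\begin{corollary}\label{const}
Let Assumptions \ref{A1} and \ref{A2} hold with $\gamma_k\equiv\eta$. The chain has a unique stationary law $\pi_\eta$. There is $\rho<1$ such that $\TV(\mu_n,\pi_\eta)=O(\rho^n)$ from every initial point. Moreover,
\[
W_2^2(\pi_\eta,\pi)\le\frac{Cd\,\Ec_*(\eta)}{m^2\tau_*},\qquad
\KL(\pi_\eta|\pi)\le Cd\Big\{\chi\Ec_*(\eta)+L^2\eta^2\Big(1+\theta^2\log\frac1{L\eta}\Big)\Big\}.
\]
In particular, $W_2(\pi_\eta,\pi)\le CL\eta\sqrt{\chi d/m}$.
\end{corollary}

\begin{corollary}\label{slow}
Let Assumption \ref{A1} hold and let $\mu_0$ have a finite second moment. Suppose that $\gamma_n\downarrow0$, $\sum_n\gamma_n=\infty$ and $\omega:=\limsup_n(\gamma_n-\gamma_{n+1})/\gamma_{n+1}^2<m/2$. Then
\[
\limsup_{n\to\infty}\frac{W_2^2(\mu_n,\pi)}{\gamma_n^2}\le\frac{C\theta^2L^2\chi d}{m-2\omega}.
\]
\end{corollary}

\begin{remark}
Under the strong convexity assumption of \cite{SS}, we have $\chi=\log(e\kappa)$. Thus the bias of their chain is at most $CL\eta\sqrt{d\log(e\kappa)/m}$, with no assumption on $\nabla^3U$. For $K=1$ the chain is ULA, and \cite{PW} gives this bound without the logarithm. The first-order term $\theta\sqrt d\,\eta$ cannot be removed; see Remark \ref{sharp}.
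\end{remark}

Our last result shows that the decreasing phase in \eqref{sched} is needed, and that the resulting power of $d$ is optimal.

\begin{theorem}\label{lower}
There are absolute constants $c,\e_0>0$ such that the following holds for all sufficiently large $d$.

(i) There is a smooth $U$, with $\frac12I\preceq\nabla^2U\preceq\frac32I$ and $\nabla U(0)=0$, such that for both noise models, every $K$, every initial law, every step sequence and every $n\ge1$,
\[
\TV(\mu_n,\pi)\le1/3\quad\Longrightarrow\quad\gamma_n\le60\,d^{-1/2}\log d .
\]
If $Y_0=0$ and the steps are constant, then $\TV(\mu_n,\pi)\le1/3$ requires $n\ge c\sqrt d/\log d$.

(ii) Let $U(x)=|x|^2/2$, $Y_0=0$ and $K\ge2$, and assume (S). For every step sequence with $\sup_k\gamma_k\le c$, the bound $\TV(\mu_n,\pi)\le\e_0$ requires $n\ge cd^{1/3}$.
\end{theorem}

\section{Finite-horizon bounds in 2-Wasserstein distance for PRLMC}\label{s3}

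In Sections \ref{s3} and \ref{s4} and in the Appendix we take $L=1$, after replacing $x$ by $\sqrt Lx$ and $t$ by $Lt$. Write $b=\nabla U$ and $g_k=d+\mu_k(|b|^2)$. This section proves the following estimate.

\begin{proposition}\label{block}
Let $b$ be 1-Lipschitz. Suppose that $\max_{k\le n}\gamma_k\le\gamma\le\min\{\tau,1/2\}$ and $t_n\le\tau$. If $\tau\le1$, or if $U$ is convex, then
\[
W_2^2(\mu_n,\mu_0P_{t_n})\le C\tau\,\Ec(\gamma,\tau)\max_{0\le k<n}g_k .
\]
\end{proposition}

\subsection{Preliminaries}
Consider first $\tau\le1$ and $Y_0=x$, and put
\[
D=d+|b(x)|^2,\qquad a_k=\sqrt{D\gamma_k^3}.
\]
Mollification approximates $b$ uniformly by smooth 1-Lipschitz gradients with bounded derivatives. The laws of the scheme and of the diffusion are $W_2$-continuous under this approximation, and also as functions of the steps. We may therefore assume that $b$ is smooth with bounded derivatives, and that $\gamma,\gamma_1,\dots,\gamma_n$ are rational. No bound on the higher derivatives will enter the constants.

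Choose a small $h>0$ such that $\gamma$ and all $\gamma_k/K$ are multiples of $h$. Sums over $r$ or $s$ run over the grid $h\mathbb Z\cap[0,2)$. Set
\[
\xi_s=\sqrt2(B_{s+h}-B_s),\qquad X_0=x,\qquad X_{s+h}=X_s-hb(X_s)+\xi_s,\qquad A_s=\nabla^2U(X_s).
\]
Thus $X$ now denotes a fine Euler chain, viewed as a function of the finite-dimensional Gaussian vector $\xi=(\xi_s)$. For a sequence $u=(u_s)$, write $u[t,t')=\sum_{t\le s<t'}u_s$.

The $L^p$ estimates below hold for every $2\le p<\infty$, with constants depending only on $p$. Only finitely many values of $p$ are used in the end. For martingale differences $\mathsf d_k$ in $\R^d$, the inequalities of Burkholder and Minkowski give the dimension-free bound
\begin{equation}\label{mart}
\Big\|\sum_k\mathsf d_k\Big\|_p^2\le C\sum_k\|\mathsf d_k\|_p^2 .
\end{equation}
Let $\partial_u$ denote differentiation in $\xi$ along a vector field $u=(u_s(\xi))$. By Gronwall's lemma,
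\begin{equation}\label{basic}
\|b(X_s)\|_p\le C\sqrt D,\quad \|X_r-X_s\|_p\le C\sqrt{D|r-s|},\quad |\partial_uX_r|\le C\sum_s|u_s| .
\end{equation}
The Gaussian divergence
\[
\delta(u)=\sum_s\Big\{\frac{\langle u_s,\xi_s\rangle}{2h}-\operatorname{div}_{\xi_s}u_s\Big\}
\]
satisfies $\E[f\delta(u)]=\E[\partial_uf]$ and $\delta(fu)=f\delta(u)-\partial_uf$.

\subsection{Auxiliary results}
For grid points $h\le\sigma\le r\le1$, define symmetric matrices and a random vector by
\[
\Lambda_s^{r,\sigma}=\frac h\sigma\Big\{1_{\{r-\sigma\le s<r+\sigma\}}I+1_{\{r-\sigma\le s<r\}}(s-r+\sigma)A_s\Big\},
\qquad \Xi^{r,\sigma}=\frac1{2h}\sum_s\Lambda^{r,\sigma}_s\xi_s .
\]
In particular $\Xi^{r,h}=(\xi_{r-h}+\xi_r)/(2h)$. Directly from the definition,
\begin{equation}\label{Lam}
\|\Lambda_s^{r,\sigma}\|_\op\le\frac{2h}\sigma,\qquad\sum_s\|\Lambda_s^{r,\sigma}\|_\op\le3,\qquad
\Big\|\sum_s\Lambda_s^{r,\sigma}-2I\Big\|_\op\le\sigma .
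\end{equation}
Part (i) of the next lemma is a discrete version of the formula in \cite{Wa}.

\begin{lemma}\label{ibp}
(i) For $z\in\R^d$,
\[
\partial_{\Lambda^{r,\sigma}z}X_r=z,\qquad\delta(\Lambda^{r,\sigma}z)=\langle\Xi^{r,\sigma},z\rangle,\qquad\|\Xi^{r,\sigma}\|_p\le C\sqrt{d/\sigma}.
\]
(ii) For real $0\le t'<t\le1$, we have $W_2(\delta_xP_{t'},\delta_xP_t)\le C(t-t')\sqrt{D/t}$.
\end{lemma}

Under (S), the scheme reads $Y_k=Y_{k-1}-\Psi_k(Y_{k-1},\xi)+\xi[t_{k-1},t_k)$, where
\[
\Psi_k(y,\xi)=\gamma_kb(y)+\gamma_k\sum_iH_{k,i}\big\{b\big(y-s_{k,i}b(y)+\xi[t_{k-1},t_{k,i})\big)-b(y)\big\}.
\]
This function is $\gamma_k(1+3N_k)$-Lipschitz in $y$. The fine chain satisfies
\begin{equation}\label{defect}
X_{t_k}=X_{t_{k-1}}-\Psi_k(X_{t_{k-1}},\xi)+\xi[t_{k-1},t_k)+F_k+\bar F_k+\hat F_k,
\end{equation}
with the three defects
\begin{align*}
F_k&=\gamma_k\sum_i(H_{k,i}-1/K)\{b(X_{t_{k,i}})-b(X_{t_{k-1}})\},\\
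\bar F_k&=\frac{\gamma_k}K\sum_ib(X_{t_{k,i}})-h\sum_{t_{k-1}\le s<t_k}b(X_s),\\
\hat F_k&=\gamma_k\sum_iH_{k,i}\big\{b\big(X_{t_{k-1}}-s_{k,i}b(X_{t_{k-1}})+\xi[t_{k-1},t_{k,i})\big)-b(X_{t_{k,i}})\big\}.
\end{align*}
For $r\in I_k:=(t_{k-1},t_k]$ put $w_r=\gamma_k\sum_i(H_{k,i}-1/K)1_{\{r\le t_{k,i}\}}$. Then $|w_r|\le\gamma_k(N_k+1)$.

\begin{lemma}\label{def}
For $h$ small enough and $k,l\le n$:

(i) $\|F_k\|_p\le Ca_k$ and $\|\hat F_k\|_p\le C\gamma_ka_k$;

(ii) $\|F_k-\sum_{r\in I_k}hw_rA_r\Xi^{r,h}\|_p\le Ca_k\sqrt\gamma$;

(iii) $\|\sum_{k\le l}\bar F_k\|_p\le CK^{-1}\gamma\sqrt{D\tau}$.
\end{lemma}

Lemmas \ref{ibp} and \ref{def} are proved in the Appendix. The dominant error is $S_l=\sum_{k\le l}F_k$. The following key lemma says that it is almost a divergence-free perturbation of the noise. It is proved in Subsection \ref{pfield}.

\begin{lemma}\label{field}
For $h$ small enough there is a smooth vector field $v=(v_s(\xi))$ of linear growth, depending on the marks, such that $\delta(v)=0$ and, for $1\le l\le n$,
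\begin{align}
\|v[0,t_l)-S_l\|_p&\le C\sqrt{D\gamma^3\log(e\tau/\gamma)},\label{V1}\\
\|\partial_vS_l\|_p&\le C\sqrt{D\gamma^3},\label{V2}\\
\Big\|\sum_{t_{l-1}\le s<t_l}|v_s|\Big\|_p&\le C\sqrt{D\gamma^3}.\label{V3}
\end{align}
\end{lemma}

\subsection{Proof of Proposition \ref{block}}
For $\tau\le1$ and $Y_0=x$ we show that
\begin{equation}\label{short}
W_2^2(\Lc(Y_n),\delta_xP_{t_n})\le CD\{\theta^2\gamma^2\tau+\gamma^3\log(e\tau/\gamma)\}.
\end{equation}
Integration in $x$ then proves the proposition for $\tau\le1$.

\emph{Step 1: shared noise.} With the marks fixed, solve $\frac{\dif}{\dif\lambda}\xi^\lambda=-v(\xi^\lambda)$, $\xi^0=\xi$. The flow is global. It preserves the Gaussian measure by Liouville's theorem, because $\delta(v)=0$. Hence
\begin{equation}\label{inv}
(H,\xi^\lambda)\ \text{has the same law as}\ (H,\xi)\ \text{for every }\lambda.
\end{equation}
Drive the scheme by $\xi$, and let $X'=X(\xi^1)$. By \eqref{defect}, the difference $\Theta_l=X'_{t_l}-Y_l$ satisfies
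\begin{equation}\label{rec}
\Theta_l=z_l-\sum_{k\le l}\{\Psi_k(X'_{t_{k-1}},\xi)-\Psi_k(Y_{k-1},\xi)\},
\end{equation}
where
\begin{align*}
z_l={}&\big\{(\xi^1-\xi)[0,t_l)+S_l(\xi^1)\big\}+\sum_{k\le l}(\bar F_k+\hat F_k)(\xi^1)\\
&-\sum_{k\le l}\{\Psi_k(X'_{t_{k-1}},\xi^1)-\Psi_k(X'_{t_{k-1}},\xi)\}.
\end{align*}
The first term of $z_l$ equals
\[
\int_0^1\Big\{\big(S_l-v[0,t_l)\big)(\xi^\lambda)-\int_\lambda^1(\partial_vS_l)(\xi^{\lambda'})\dif\lambda'\Big\}\dif\lambda ,
\]
so it is controlled by \eqref{inv}, \eqref{V1} and \eqref{V2}. The second term is controlled by \eqref{inv} and Lemma \ref{def}. The modulus of the third term is at most
\[
\sum_k\gamma_kN_k\int_0^1\sum_{t_{k-1}\le s<t_k}|v_s(\xi^\lambda)|\dif\lambda ,
\]
whose $L^4$ norm is at most $C\sqrt{D\gamma^3}$ by H\"older's inequality, \eqref{inv} and \eqref{V3}. Therefore $\max_l\|z_l\|_4^2$ is bounded by the right side of \eqref{short}.

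Put $c_k=\gamma_k(1+3N_k)$. The pathwise Gronwall inequality applied to \eqref{rec} gives
\[
|\Theta_n|\le|z_n|+\exp\Big(\sum_kc_k\Big)\sum_kc_k|z_{k-1}|,\qquad z_0=0.
\]
The exponential has bounded moments of all orders, by Jensen's inequality and $t_n\le1$. H\"older's inequality yields $\|\Theta_n\|_2\le C\max_l\|z_l\|_4$. No adaptedness of $X'$ was used. By \eqref{inv}, $X'_{t_n}$ has the law of $X_{t_n}$, which tends to $\delta_xP_{t_n}$ in $W_2$ as $h\to0$. This proves \eqref{short} under (S).

\emph{Step 2: independent noise.} Define $\Psi_k^{\rm I}(y)$ like $\Psi_k(y,\xi)$, with $\sqrt2\beta_{k,i}$ in place of $\xi[t_{k-1},t_{k,i})$. For each $i$ these two vectors have the same law. So
\[
\Psi_k^{\rm I}(X_{t_{k-1}})-\Psi_k(X_{t_{k-1}},\xi)+F_k
\]
are martingale differences in $k$, with $L^p$ norms at most $Ca_k$. By \eqref{mart}, their partial sums have norm at most $C\gamma\sqrt{D\tau}$. Hence \eqref{rec} holds with $X'=X$, with $\Psi_k^{\rm I}$ in place of $\Psi_k$, and with $\|z_l\|_4\le C\gamma\sqrt{D\tau}$ by Lemma \ref{def}. The same Gronwall argument gives \eqref{short}.

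\emph{Step 3: convex $U$ and $\tau>1$.} We use co-coercivity,
\begin{equation}\label{coco}
\langle p-q,b(p)-b(q)\rangle\ge|b(p)-b(q)|^2,
\end{equation}
to absorb the mean error into the dissipation. A related device is used for ULA in \cite{PW}.

First consider a group of steps of total length $T\le1$, started at $y$, with output $Y$. Now let $D=d+|b(y)|^2$ and $\Delta^2=D\{\theta^2\gamma^2+\gamma^3\log(e/\gamma)\}$. We claim that, for every $x$,
\begin{equation}\label{unit}
W_2^2(\Lc(Y),\delta_xP_T)\le(1+1/\tau)|x-y|^2+CD\,\Ec(\gamma,\tau).
\end{equation}
Set $\hat Y_t=\hat Y_{k,i}$ for $t_{k,i}\le t<t_{k,i+1}$. Averaging over the marks in \eqref{prlmc} gives $\E Y=y-\int_0^T\E b(\hat Y_t)\dif t$. Apply \eqref{short} at time $t_{k-1}$, and then couple one Euler step synchronously with the diffusion. This gives $W_2(\Lc(\hat Y_{k,i}),\delta_yP_{t_{k,i}})\le C\Delta$. By Lemma \ref{ibp}(ii),
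\begin{equation}\label{rho}
\rho_t:=W_2(\Lc(\hat Y_t),\delta_yP_t)\le C\Delta+C\theta\gamma\sqrt{D/t}.
\end{equation}

Let $p_t,q_t$ solve \eqref{ld} from $y,x$ with the same Brownian motion. Put
\[
\Theta_t=p_t-q_t,\qquad f_t=b(p_t)-b(q_t),\qquad G^2=\int_0^T\E|f_t|^2\dif t .
\]
Then $\dot\Theta_t=-f_t$, so $\|\Theta_t-\Theta_0\|_2\le G$. By gluing, realize $Y$ with $\|Y-p_T\|_2\le C\Delta$. For each fixed $t$, realize $\hat Y_t$ with $\|\hat Y_t-p_t\|_2=\rho_t$, and put $\hat f_t=b(\hat Y_t)-b(p_t)$. Since $\E(Y-p_T)=-\int_0^T\E\hat f_t\dif t$, expanding the square gives
\begin{equation}\label{sq}
\E|Y-q_T|^2\le|\Theta_0|^2-2\int_0^T\mathcal D_t\dif t+CG\Delta+C\Delta^2,
\end{equation}
where $\mathcal D_t=\E\langle\Theta_t,f_t\rangle+\langle\Theta_0,\E\hat f_t\rangle$. Applying \eqref{coco} to $(\hat Y_t,q_t)$, we get
\[
\langle\Theta_t,f_t+\hat f_t\rangle\ge\tfrac12|f_t+\hat f_t|^2-\tfrac12|\hat Y_t-p_t|^2\ge\tfrac14|f_t|^2-|\hat Y_t-p_t|^2 .
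\]
Thus $\mathcal D_t\ge\frac14\E|f_t|^2-\rho_t^2-G\rho_t$. Applying \eqref{coco} to $(p_t,q_t)$ gives also $\mathcal D_t\ge\E|f_t|^2-|\Theta_0|\rho_t$. We use the first bound for $t>1/\tau$ and the second for $t\le1/\tau$. By \eqref{rho}, with integrals restricted to $[0,T]$,
\[
\int\rho_t\dif t\le C\Delta,\qquad\int_{t\le1/\tau}\rho_t\dif t\le\frac{C\Delta}{\sqrt\tau},\qquad\int_{t>1/\tau}\rho_t^2\dif t\le CD\,\Ec(\gamma,\tau).
\]
So the right side of \eqref{sq} is at most
\[
|\Theta_0|^2-\tfrac12G^2+CG\Delta+C|\Theta_0|\Delta/\sqrt\tau+CD\,\Ec(\gamma,\tau).
\]
Young's inequality and $\Delta^2\le D\Ec(\gamma,\tau)$ give \eqref{unit}.

Finally, split the $n$ steps into at most $2\tau+1$ consecutive groups of length at most one. For each group, integrate \eqref{unit} against an optimal coupling of the two laws at its starting time. Iterating, and using $(1+1/\tau)^{2\tau+1}\le e^3$, proves the proposition.\qed

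\subsection{Proof of Lemma \ref{field}}\label{pfield}
\emph{Construction.} Let $\sigma_0=h$ and $\sigma_j=2^j\gamma$ for $j\ge1$. Let $J_k$ be the largest $j\ge1$ with $\sigma_j\le t_{k-1}$, and $J_k=0$ if there is none. In both cases $2^{J_k}\gamma\ge(\gamma+t_k)/4$. For $0\le j\le J_k$ define
\[
M_{k,j}=\sum_{r\in I_k}hw_rA_r\Xi^{r,\sigma_j}.
\]
Lemma \ref{def} for $j=0$ and Lemma \ref{ibp} for $j\ge1$ show that $\|M_{k,j}\|_p\le Ca_k2^{-j/2}$. For $1\le j\le J_k$ put
\begin{gather*}
\Gamma_s^{k,j}=\sum_{r\in I_k}hw_r\big(\Lambda_s^{r,\sigma_{j-1}}-\Lambda_s^{r,\sigma_j}\big)A_r,\\
\phi_s^{k,j}=\frac h{\sigma_j}1_{\{t_k\le s<t_k+\sigma_j\}},\qquad Z_{k,j}=\frac1{2h}\sum_s\phi_s^{k,j}\xi_s ,
\end{gather*}
and define
\[
v_s^{k,j}=\phi_s^{k,j}(M_{k,j-1}-M_{k,j})-\Gamma_s^{k,j}Z_{k,j},\qquad v^k=\sum_{j=1}^{J_k}v^{k,j},\qquad v=\sum_{k=1}^nv^k .
\]
These fields are smooth. They have linear growth, because the matrices $A_r$ are bounded. Given $\xi$, both $v^k$ and $F_k$ are linear in the centred marks $(H_{k,i}-1/K)_i$ and involve no other marks.

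\emph{The divergence vanishes.} Fix $k,j$ and a vector $z$ of the standard basis. Let $u=\Gamma^{k,j}z$ and $u'=\phi^{k,j}z$. By Lemma \ref{ibp}, the derivative of $X_r$, and hence of $A_r$, vanishes along each column of $\Lambda^{r,\sigma_{j-1}}-\Lambda^{r,\sigma_j}$. The product rule for $\delta$ therefore gives
\[
\delta(u)=\langle M_{k,j-1}-M_{k,j},z\rangle,\qquad\delta(u')=\langle Z_{k,j},z\rangle .
\]
This cancellation is the reason why $\nabla^3U$ does not appear. It follows that $v^{k,j}$ is the sum over $z$ of the fields $\delta(u)u'-\delta(u')u$. The divergence of such a field is $\partial_u\delta(u')-\partial_{u'}\delta(u)$. The field $u'$ is constant and supported on $\{s\ge t_k\}$, while $u$ is a function of $(\xi_s)_{s<t_k}$. So both terms equal $\langle u,u'\rangle/(2h)$, and $\delta(v)=0$.

\emph{Size of the pieces.} The field $v^{k,j}$ is supported on $\{|s-t_k|\le2\sigma_j\}$. From \eqref{Lam}, the bound on $w_r$ and $\|Z_{k,j}\|_p\le C\sqrt{d/\sigma_j}$, we obtain
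\begin{gather}
\Big\|\sum_s|v_s^{k,j}|\Big\|_p\le Ca_k2^{-j/2},\label{p1}\\
\|v_s^{k,j}\|_p\le C\frac h{\sigma_j}a_k2^{-j/2}\quad\text{if }j\ge2,\label{p2}\\
\Big\|\sum_sv_s^{k,j}-(M_{k,j-1}-M_{k,j})\Big\|_p\le C\gamma_k^2\sqrt{d\sigma_j}.\label{p3}
\end{gather}

\emph{Proof of \eqref{V1}.} Write
\[
F_k=(F_k-M_{k,0})+M_{k,J_k}+\sum_{j=1}^{J_k}(M_{k,j-1}-M_{k,j}).
\]
The first two terms have norm at most $Ca_k\sqrt{\gamma/(\gamma+t_k)}$. Next consider
\[
v^{k,j}[0,t_l)-1_{\{k\le l\}}(M_{k,j-1}-M_{k,j}).
\]
If $2\sigma_j<|t_l-t_k|$, the support of $v^{k,j}$ lies on one side of $t_l$. The difference is then zero or bounded by \eqref{p3}, and these $j$ contribute at most $Ca_k\sqrt\gamma$ in total. For the other $j$ we have $2^j\gamma\ge(\gamma+|t_l-t_k|)/3$, and the difference has norm at most $Ca_k2^{-j/2}$. Summing over $j$,
\[
\|v^k[0,t_l)-1_{\{k\le l\}}F_k\|_p^2\le CD\gamma^3\Big\{\frac{\gamma_k}{\gamma+t_k}+\frac{\gamma_k}{\gamma+|t_l-t_k|}\Big\}.
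\]
Given $\xi$, the vectors on the left are independent and centred as $k$ varies. The sum of the braces over $k$ is at most $C\log(e\tau/\gamma)$, by comparison with an integral. So \eqref{mart} gives \eqref{V1}.

\emph{Proof of \eqref{V2}.} By \eqref{basic}, $|\partial_uF_k|\le C\gamma_k(N_k+1)\sum_s|u_s|$. With \eqref{p1}, this gives $\|\partial_{v^{k'}}F_k\|_p\le C\gamma_ka_{k'}$. In the expansion $\partial_vS_l=\sum_{k\le l}\sum_{k'}\partial_{v^{k'}}F_k$, the terms with $k=k'$ contribute at most $C\sum_k\gamma_ka_k\le C\sqrt{D\gamma^3}$.

Given $\xi$, a term with $k\ne k'$ is bilinear in two independent centred vectors of marks. Treat $k<k'$ and $k>k'$ separately. Apply \eqref{mart} first in the larger index and then in the smaller one. The squared norm of the sum of these terms is at most
\[
C\sum_k\gamma_k^2\sum_{k'}a_{k'}^2\le C\gamma\cdot D\gamma^2 .
\]

\emph{Proof of \eqref{V3}.} At level $j$, only indices with $|t_k-t_l|\le3\sigma_j$ contribute. Over these indices, $\sum_ka_k\le C\sigma_j\sqrt{D\gamma}$. By \eqref{p1}, level $1$ contributes at most $C\sqrt{D\gamma^3}$. By \eqref{p2}, a level $j\ge2$ contributes at most $C(\gamma/\sigma_j)2^{-j/2}\sigma_j\sqrt{D\gamma}$. Summing over $j$ completes the proof.\qed

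\section{Convergence rate in relative entropy for PRLMC}\label{s4}

\subsection{Auxiliary results}
Write $\Hc(\mu)=\KL(\mu|\pi)$. The following lemma is proved in the Appendix. Parts (i) and (ii) follow from known inequalities. Part (iii) rests on a cross-regularity estimate in the sense of \cite{AC}, which we need uniformly in $K$.

\begin{lemma}\label{ent}
Let Assumption \ref{A1} hold, and let $\mu,\nu$ have finite second moments.

(i) $\mu(|b|^2)\le2d+4\Hc(\mu)$.

(ii) For $0<T\le\tau_*$,
\[
\Hc(\mu P_T)\le e^{-3mT/2}\{\Hc(\nu)+CW_2^2(\mu,\nu)/T\}.
\]

(iii) If $Q$ is the kernel of one PRLMC step of size $\gamma\le c$, then
\[
\Hc(\mu Q)\le\Hc(\nu)+CW_2^2(\mu,\nu)/\gamma+C\gamma^2\{d+\mu(|b|^2)\}.
\]
\end{lemma}

We also use some elementary properties of $\Ec$. It increases in $\gamma$, and it changes by a bounded factor when $\tau$ does. Further, $\Ec(\gamma,\gamma)\ge\gamma^2$, and
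\begin{equation}\label{Eprop}
\Ec(\gamma,\tau)\le C\gamma^2\quad(\tau\le1),\qquad\Ec(\gamma,\tau)\le C\Ec_*(\gamma)\quad(1/2\le\tau\le\tau_*).
\end{equation}

\subsection{Proof of Theorem \ref{main}}
\emph{Step 1: blocks.} We group the steps backwards from time $t_n$. Put $n_{-1}=n$, $n_0=n-1$ and $\ell_0=\gamma_n$, and write $u_j=t_n-t_{n_j}$. For $j\ge1$, as long as $n_{j-1}\ge1$, let
\[
\ell_j=\min\{\tau_*,2u_{j-1}\},\qquad n_j=\min\{k\ge0:\ t_{n_{j-1}}-t_k\le\ell_j\}.
\]
Block $j$ consists of the steps $n_j<k\le n_{j-1}$, and has length $T_j\le\ell_j$. It is nonempty by Assumption \ref{A2}. So the construction stops at some $J$ with $n_J=0$. For $1\le j<J$, minimality gives $\ell_j<T_j+\gamma_{n_j}\le3T_j$. It follows that, for $0\le j<J$,
\begin{equation}\label{geom}
T_j\ge\ell_j/3,\qquad\min\{\tau_*,\tfrac53\ell_j\}\le\ell_{j+1}\le3\ell_j .
\end{equation}
Moreover $mT_j\le1$, and $\ell_j/2\le\tau_k\le3\ell_j/2$ for $k$ in block $j$. Define
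\[
\epsilon_j=\Ec(\gamma_{n_j+1},\ell_j),\qquad G_j=\max_{n_j\le k<n_{j-1}}g_k,\qquad\nu_j=\mu_{n_j}P_{T_j},\qquad\nu_{J+1}=\pi .
\]

\emph{Step 2: the entropy recursion.} Lemma \ref{ent} gives
\begin{align}
\Hc(\mu_n)&\le\Hc(\nu_1)+CW_2^2(\mu_{n_0},\nu_1)/T_0+C\epsilon_0G_0,\notag\\
\Hc(\nu_j)&\le e^{-3mT_j/2}\{\Hc(\nu_{j+1})+CW_2^2(\mu_{n_j},\nu_{j+1})/T_j\},\qquad1\le j\le J.\label{Hrec}
\end{align}
For $j<J$, Proposition \ref{block} and \eqref{geom} bound $W_2^2(\mu_{n_j},\nu_{j+1})/T_j$ by $C\epsilon_{j+1}G_{j+1}$. For $j=J$ this quotient is at most $R$, because $T_J\ge\gamma_1$. Hence
\begin{equation}\label{Hsum}
\Hc(\mu_n)\le CRe^{-mt_n}+C\sum_{j=0}^Je^{-3mu_j/2}\epsilon_jG_j .
\end{equation}

\emph{Step 3: gradient moments.} We claim that
\begin{equation}\label{small}
\sum_je^{-mu_j/2}\epsilon_j\le C\gamma_1+C\chi\Ec_*(\gamma_1)\le Cc_0 .
\end{equation}
If $\ell_j<1$, then $\epsilon_j\le C\gamma_1\ell_j$ by \eqref{Eprop}, and these $\ell_j$ have bounded sum by \eqref{geom}. For all other blocks, $\epsilon_j\le C\Ec_*(\gamma_1)$. At most $C\log(e\tau_*)\le C\chi$ of them have $\ell_j<\tau_*$. The weights $e^{-mu_j/2}$ of the remaining ones sum to at most $C/(m\tau_*)\le C\chi$. This proves \eqref{small}.

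We now show by induction that
\begin{equation}\label{gk}
g_k\le C_1(d+Re^{-mt_k}).
\end{equation}
For $k=0$, use $\mu_0(|b|^2)\le2\pi(|b|^2)+2W_2^2(\mu_0,\pi)$ and Lemma \ref{ent}(i). If \eqref{gk} holds for $k<n$, then $G_j\le C_1(d+Re^{-mt_n}e^{mu_j})$. By Lemma \ref{ent}(i), \eqref{Hsum} and \eqref{small},
\[
g_n\le3d+4\Hc(\mu_n)\le(C+CC_1c_0)(d+Re^{-mt_n}).
\]
This closes the induction if $C_1\ge2C$ and $Cc_0\le1/2$.

\emph{Step 4: conclusion.} Inserting \eqref{gk} in \eqref{Hsum}, and using \eqref{small} again, we get
\[
\Hc(\mu_n)\le CRe^{-mt_n}+Cd\sum_{j=0}^Je^{-mu_j}\epsilon_j .
\]
For $j\ge J-1$ we have $u_j\ge t_n-\tau_*$ and $\epsilon_j\le C$. These terms are absorbed in $CRe^{-mt_n}$. For $j\le J-2$, each $k$ in block $j+1$ has $\gamma_k\ge\gamma_{n_j+1}$, and $\tau_k$ is comparable to $\ell_j$. By \eqref{geom}, the sum of $\gamma_k/\tau_k$ over that block is at least $2/9$. Consequently,
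\[
e^{-mu_j}\epsilon_j\le C\sum_{n_{j+1}<k\le n_j}e^{-m(t_n-t_k)}\frac{\gamma_k}{\tau_k}\Ec(\gamma_k,\tau_k).
\]
Summing over $j$ proves \eqref{mKL}.

For \eqref{mW}, form the blocks with $n_0=n$ and $\ell_j=\tau_*$ for all $j\ge1$. By \eqref{lsi} and Proposition \ref{block},
\[
mW_2^2(\mu_n,\pi)\le2mW_2^2(\mu_n,\nu_1)+4\Hc(\nu_1)\le C\epsilon_1G_1+4\Hc(\nu_1).
\]
The recursion \eqref{Hrec} and the bound \eqref{small} hold for these blocks too. So $mW_2^2(\mu_n,\pi)$ is bounded by the right side of \eqref{Hsum}, with the sum starting at $j=1$. We conclude as above from \eqref{gk}, with $\tau_*$ in place of $\tau_k$.\qed

\subsection{Proofs of Corollaries \ref{taper}, \ref{const} and \ref{slow}}
Comparison with an integral gives
\[
\sum_{k:\,\tau_k\ge1/2}e^{-m(t_n-t_k)}\frac{\gamma_k}{\tau_k}\le C\log(e\tau_*)+\frac C{m\tau_*}\le C\chi .
\]
By \eqref{Eprop}, the terms with $\tau_k\ge1/2$ therefore contribute at most $C\chi\Ec_*(\gamma_1)$ to the sum in \eqref{mKL}. Below we write $i=n+1-k$.

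\begin{proof}[Proof of Corollary \ref{taper}]
The steps \eqref{sched} satisfy Assumption \ref{A2}(i), and $t_n\ge n\eta-1$. If $i>1/\eta$, then $\tau_k\ge1/2$. If $i\le1/\eta$, then $\gamma_k=\eta^2i$ and $\tau_k=\eta^2i(i+1)/2\le1$. These last terms contribute at most
\[
C\eta^4\sum_{i\le1/\eta}\{\theta^2i+\log(ei)\}\le C\{\theta^2\eta^2+\eta^3\log(e/\eta)\}\le C\Ec_*(\eta).
\]
This proves \eqref{tKL}. Under (S) with $K\ge\eta^{-1/2}$, we have $\Ec_*(\eta)\le C\eta^3\log(e\kappa/\eta)$. Take
\[
\eta^3=\frac{c\,\e^2}{\chi d\log(e\kappa d/\e)},\qquad n=\Big\lceil\frac\kappa\eta\log\frac{CR}{\e^2}\Big\rceil ,
\]
with $c$ small and $C$ large. Then Assumption \ref{A2}(ii) holds, and each term in \eqref{tKL} is at most $\e^2/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{const}]
Let $Q$ be the kernel of the chain and $V(x)=|x|^2$. By \eqref{mW}, there are finite $N$ and $C'$ such that $Q^NV\le V/2+C'$. With probability $(1-1/K)^{K-1}\ge1/e$, a step has no mark with $i\ge1$, and is then a ULA step. So on any bounded set of starting points, $Q^N$ dominates a fixed positive multiple of Lebesgue measure on the unit ball.

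By Harris' theorem \cite[Theorem 1.2]{HM}, this drift condition and this minorization imply that $Q^N$ has a unique invariant law $\pi_\eta$, with geometric convergence in total variation from every point. The law $\pi_\eta Q$ is also $Q^N$-invariant, so it equals $\pi_\eta$. Hence the same statements hold for $Q$.

If $\tau_k<1/2$, then $\tau_k=i\eta$. These terms contribute to the sum in \eqref{mKL} at most
\[
C\eta^2\sum_{i\le1/\eta}\Big\{\frac{\theta^2}i+\frac{\log(ei)}{i^2}\Big\}\le C\eta^2\{1+\theta^2\log(1/\eta)\}.
\]
Let $n\to\infty$ in \eqref{mKL} and \eqref{mW}, and use the weak lower semicontinuity of $\KL$ and $W_2$. The last assertion follows from $\Ec_*(\eta)\le C\eta^2\log(e\tau_*)$ and $\log(e\tau_*)/(m\tau_*)=\chi$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{slow}]
Fix $\omega'\in(\omega,m/2)$. From some index on, Assumption \ref{A2} holds, and
\[
\gamma_k\le\gamma_{k+1}(1+\omega'\gamma_{k+1}),\qquad\Ec_*(\gamma_k)\le C\theta^2\gamma_k^2\log(e\tau_*).
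\]
Restart the chain at that index, where its second moment is finite. Then $\gamma_k\le\gamma_ne^{\omega'(t_n-t_k)}$ for $k\le n$. In particular $e^{-mt_n}=o(\gamma_n^2)$. By \eqref{mW},
\[
W_2^2(\mu_n,\pi)\le o(\gamma_n^2)+C\theta^2\chi d\,\gamma_n^2\sum_k\gamma_ke^{-(m-2\omega')(t_n-t_k)} .
\]
The sum is at most $C/(m-2\omega')$. Let $\omega'\downarrow\omega$.
\end{proof}

\section{Proof of Theorem \ref{lower}}\label{s5}
Oscillating perturbations of a Gaussian were used for lower bounds in \cite{MALA,CCLZ}. The random variance in part (ii) is the obstruction found in \cite{CCLZ} for constant steps and $W_2$. Here it is adapted to variable steps and total variation.

Both targets below have $L\le3/2$ and $\nabla U(0)=0$. Their coordinates are i.i.d., with variance at least $2/3$ and bounded fourth moment. So $\pi(|x|^2\ge d/2)\ge0.9$ for large $d$. If $Y_0=0$ and $Lt_n\le1/2$, Proposition \ref{block} with $\gamma=\tau=t_n$ gives $\E|Y_n|^2\le Cdt_n$. By Markov's inequality, there is an absolute $c_1\in(0,1)$ such that
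\begin{equation}\label{time}
Y_0=0\ \text{ and }\ \TV(\mu_n,\pi)\le1/3\quad\Longrightarrow\quad t_n\ge c_1 .
\end{equation}

\begin{proof}[Proof of part (i)]
Let $a=60/\sqrt d$ and $q^2=1/(2a)$. Define
\[
U(x)=\sum_{j=1}^d\Big\{\frac{x_j^2}2-a\cos(qx_j)\Big\},\qquad f(x)=\frac1d\sum_{j=1}^d\cos(qx_j),
\]
and $\mathcal A=\{f\le10/\sqrt d\}$. The Hessian bounds hold because $aq^2=1/2$. Under any product measure, $f$ has variance at most $1/d$.

Let $z=\cos(q\zeta)$ with $\zeta\sim N(0,1)$. Then $\E z\ge0$, $\E z^2\ge1/2$, and $ze^{az}\ge z+az^2-a^2$ for $a\le1$. Hence, for large $d$,
\[
\pi(f)=\frac{\E[ze^{az}]}{\E e^{az}}\ge e^{-a}(a/2-a^2)\ge\frac a3=\frac{20}{\sqrt d}.
\]
Chebyshev's inequality gives $\pi(\mathcal A)\le1/100$.

Suppose that $\gamma_n>60d^{-1/2}\log d$. With probability at least $1/e$, step $n$ has no mark with $i\ge1$. Given this event and $Y_{n-1}$, the vector $Y_n$ is Gaussian with covariance $2\gamma_nI$. So the conditional mean of $f(Y_n)$ is at most $e^{-\gamma_nq^2}\le d^{-1/2}$, and the conditional probability of $\mathcal A$ is at least $80/81$. Therefore
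\[
\TV(\mu_n,\pi)\ge\frac{80}{81e}-\frac1{100}>\frac13 .
\]
This proves the bound on $\gamma_n$. For constant steps, combine it with \eqref{time}.
\end{proof}

\begin{proof}[Proof of part (ii)]
Put $\Sigma_k=\sum_iH_{k,i}\,i/K$. The recursion is
\[
Y_k=(1-\gamma_k+\gamma_k^2\Sigma_k)Y_{k-1}+\sqrt2\Big(B_{t_k}-B_{t_{k-1}}-\gamma_k\sum_iH_{k,i}\beta_{k,i}\Big).
\]
Given the marks, $Y_k\sim N(0,V_kI)$. Here $V_0=0$ and $V_k=\alpha_kV_{k-1}+\varsigma_k$, with
\begin{equation}\label{var}
\alpha_k=(1-\gamma_k)^2+2\gamma_k^2\Sigma_k+O(\gamma_k^3N_k^2),\qquad\varsigma_k=2\gamma_k-4\gamma_k^2\Sigma_k+O(\gamma_k^3N_k^2).
\end{equation}
The pair $(\alpha_k,\varsigma_k)$ is independent of $V_{k-1}$. For small steps, induction gives $\|V_k\|_4\le3/2$. The martingale differences $\mathsf d_k=(\alpha_k-\E\alpha_k)V_{k-1}+\varsigma_k-\E\varsigma_k$ satisfy
\[
\big\|\mathsf d_k-\gamma_k^2(\Sigma_k-\E\Sigma_k)(2V_{k-1}-4)\big\|_4\le C\gamma_k^3 .
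\]
For $K\ge2$ we have $\operatorname{Var}\Sigma_k=(K-1)^2(2K-1)/(6K^3)\ge1/16$. Also $\|2V_{k-1}-4\|_2\ge1$. Thus, for small steps,
\[
\gamma_k^2/8\le\|\mathsf d_k\|_2\le\|\mathsf d_k\|_4\le C\gamma_k^2 .
\]

We have $V_n-\E V_n=\sum_k\lambda_k\mathsf d_k$, where $\lambda_k=\prod_{k<l\le n}\E\alpha_l\ge e^{-3(t_n-t_k)}$. Let $s^2=\operatorname{Var}V_n$. By \eqref{mart}, $\|V_n-\E V_n\|_4\le Cs$. Hence $\|V_n-1\|_4\le C\|V_n-1\|_2$. Since $\|V_n-1\|_2\ge s$, the Paley--Zygmund inequality gives
\[
\PP(|V_n-1|\ge s/2)\ge c_2
\]
for an absolute $c_2\in(0,1)$.

Take $\e_0=c_2/4$, and suppose that $\TV(\mu_n,\pi)\le\e_0$. By \eqref{time}, the steps with $t_n-t_k\le c_1$ have total length at least $c_1$. H\"older's inequality then gives
\[
s^2\ge\frac1{64}\sum_k\lambda_k^2\gamma_k^4\ge cn^{-3}.
\]
Let $M^2=8/c_2$ and $\mathcal A=\{x:\ ||x|^2/d-1|\le M/\sqrt d\}$. Then $\pi(\mathcal A)\ge1-2/M^2$. If $M/\sqrt d\le1/2$ and $|V-1|>4M/\sqrt d$, the points $x$ and $\sqrt Vx$ cannot both lie in $\mathcal A$. In that case $N(0,VI)(\mathcal A)\le2/M^2$. So $s>8M/\sqrt d$ would imply
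\[
\TV(\mu_n,\pi)\ge c_2(1-2/M^2)-2/M^2\ge c_2/2>\e_0 .
\]
Therefore $cn^{-3}\le64M^2/d$, which proves the claim.
\end{proof}

\begin{remark}\label{sharp}
Take $U=|x|^2/2$ and a small constant step $\eta$. Under (S), stationarity gives $\pi_\eta(|x|^2)/d=\E\varsigma_1/(1-\E\alpha_1)=1+\eta/(2K)+O(\eta^2)$. Under (I), the term $-4\eta^2\Sigma_1$ of \eqref{var} is absent from the second moment recursion, and the ratio is $1+\eta(1-1/(2K))+O(\eta^2)$. Comparing second moments, we get $W_2(\pi_\eta,\pi)\ge\sqrt d\,(\theta\eta/4-C\eta^2)$ in both cases.
\end{remark}

\appendix
\section{Proofs of the auxiliary results in Sections \ref{s3} and \ref{s4}}

\begin{proof}[Proof of Lemma \ref{ibp}]
(i) Let $u=\Lambda^{r,\sigma}z$. We have $\partial_uX_{s+h}=(I-hA_s)\partial_uX_s+u_s$. By induction, $\partial_uX_s=\sigma^{-1}(s-r+\sigma)_+z$ for $s\le r$. The matrix $\Lambda_s^{r,\sigma}$ depends only on $(\xi_{s'})_{s'<s}$. This gives the formula for $\delta(u)$, and shows that $\Xi^{r,\sigma}$ is a sum of $2\sigma/h$ martingale differences. Each has norm at most $C\sqrt{hd}/\sigma$, so \eqref{mart} gives the bound.

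(ii) By (i), $\E\nabla f(X_r)=\E[f(X_r)\Xi^{r,r}]$ for $f\in C_c^\infty$. Letting $h\to0$, we obtain for the diffusion and every real $r\in(0,1]$ that
\[
\E\nabla f(X_r)=\E[f(X_r)\Xi_r],\qquad\Xi_r=\frac1{\sqrt2\,r}\int_0^r\big(I+s\nabla^2U(X_s)\big)\dif B_s .
\]
Hence $\frac{\dif}{\dif r}\E f(X_r)=\E\langle\nabla f(X_r),\Xi_r-b(X_r)\rangle$. So the laws $\delta_xP_r$ solve the continuity equation with velocity $\E[\Xi_r-b(X_r)\,|\,X_r]$, whose $L^2$ norm is at most $C\sqrt{D/r}$. The $W_2$ distance between two points of such a curve is at most the time integral of this norm \cite[Theorem 8.3.1]{AGS}. Finally, $\int_{t'}^tr^{-1/2}\dif r\le2(t-t')/\sqrt t$. The estimate passes to nonsmooth $b$ by approximation.
\end{proof}

\begin{proof}[Proof of Lemma \ref{def}]
For (i), condition on the marks and use Minkowski's inequality with \eqref{basic}. The two arguments of $b$ in $\hat F_k$ differ by $h\sum_{t_{k-1}\le s<t_{k,i}}\{b(X_s)-b(X_{t_{k-1}})\}$, which has norm at most $Ca_k$.

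For (ii) and (iii), Taylor's formula gives
\[
b(X_r)-b(X_{r-h})=\tfrac12(A_{r-h}+A_r)(X_r-X_{r-h})+O(|X_r-X_{r-h}|^3).
\]
Sum over $r$ and collect the coefficient of each $A_r$. Since
\[
\tfrac12(X_{r+h}-X_{r-h})=h\Xi^{r,h}-\tfrac h2\{b(X_r)+b(X_{r-h})\},
\]
we obtain, for grid points $t<t'\le1$,
\begin{equation}\label{strat}
b(X_{t'})-b(X_t)=\sum_{t<r\le t'}hA_r\{\Xi^{r,h}-b(X_r)\}+O(\sqrt h).
\end{equation}
The remainder is in $L^p$, uniformly in $t,t'$. Its constant may depend on $x$, $d$ and the smooth potential, but not on $h$. Inserting \eqref{strat} in $F_k$ gives (ii) for small $h$, because the drift term has norm at most $C\gamma_k^2\sqrt D$.

In the same way, with $\bar w_r=r-t_{k,i+1}$ for $t_{k,i}<r\le t_{k,i+1}$,
\[
\sum_{k\le l}\bar F_k=\sum_{0<r\le t_l}\bar w_rA_r\big\{\tfrac12\xi_r+\tfrac12\xi_{r-h}-hb(X_r)\big\}+O(\sqrt h).
\]
The weights are deterministic, with $|\bar w_r|\le\gamma/K$. The terms $A_r\xi_r$ are martingale differences. The terms $A_r(\xi_{r-h}-\E[\xi_{r-h}|X_r])$ are reverse martingale differences for the $\sigma$-fields $\sigma(X_s:s\ge r)$. By \eqref{mart}, both weighted sums have norm at most $CK^{-1}\gamma\sqrt{d\tau}$.

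By Lemma \ref{ibp}(i), $\E[f(X_r)\Xi^{r,\sigma}]=\E\nabla f(X_r)$ for every admissible $\sigma$. Therefore
\[
\E[\xi_{r-h}|X_r]=2h\,\E[\Xi^{r,h}|X_r]=2h\,\E[\Xi^{r,r}|X_r].
\]
This has norm at most $Ch\sqrt{d/r}$, and these bounds sum to at most $C\sqrt{d\tau}$. The drift terms contribute at most $CK^{-1}\gamma\tau\sqrt D$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{ent}]
We use the variational formula $\KL(\mu|\nu)=\sup_f\{\mu(f)-\log\nu(e^f)\}$.

(i) The sub-Gaussian bound for $b$ used here is known; see \cite{AC2}. Smoothness gives
\[
-U(x)+\langle z,b(x)\rangle\le-U(x-z)+|z|^2/2 ,
\]
so $\pi(e^{\langle z,b\rangle})\le e^{|z|^2/2}$. Averaging over $z\sim N(0,I/2)$ yields $\pi(e^{|b|^2/4})\le2^{d/2}$. Apply the variational formula to $|b|^2/4$.

(ii) Suppose that a kernel $M$ satisfies $\KL(\delta_xM|\delta_yP_t)\le\mathsf c(x,y)$ for all $x,y$. Then $Mf(x)\le\log P_te^f(y)+\mathsf c(x,y)$ for bounded $f$. Also $\nu(\log P_te^f)\le\Hc(\nu)+\log\pi(e^f)$, by invariance of $\pi$. Integrating against a coupling $\Pi$ of $\mu$ and $\nu$ gives
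\begin{equation}\label{transfer}
\Hc(\mu M)\le\Hc(\nu)+\int\mathsf c\,\dif\Pi .
\end{equation}
The log-Harnack inequality \cite{RW} states that, if $\langle b(x)-b(y),x-y\rangle\ge-\lambda|x-y|^2$, then
\[
\KL(\delta_xP_t|\delta_yP_t)\le\frac{\lambda|x-y|^2}{2(1-e^{-2\lambda t})},
\]
where the right side is $|x-y|^2/(4t)$ for $\lambda=0$. We may take $\lambda=0$ if $U$ is convex, and $\lambda=1$ in general. So the bound is at most $C|x-y|^2/t$ for $t\le\tau_*$. Use \eqref{transfer} with $M=P_{T/4}$, and then \eqref{lsi} for the remaining time $3T/4$.

(iii) Let $D=d+|b(x)|^2$ and $\varrho=N(x-\gamma b(x),2\gamma I)$. The variational formula gives the weak triangle inequality
\begin{equation}\label{wti}
\KL(\delta_xQ|\delta_yP_\gamma)\le2\KL(\delta_xQ|\varrho)+\log\int\frac{\dif\varrho}{\dif(\delta_yP_\gamma)}\dif\varrho .
\end{equation}
By \eqref{transfer}, it suffices to bound the right side by $C|x-y|^2/\gamma+C\gamma^2D$.

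For the last term, let $Z_t=y+(t/\gamma)(x-y)-tb(x)+\sqrt2B_t$. Then $Z_\gamma\sim\varrho$, and $Z$ solves \eqref{ld} from $y$ with the additional drift
\[
u_t=(x-y)/\gamma+b(Z_t)-b(x),\qquad|u_t|\le2|x-y|/\gamma+\gamma|b(x)|+\sqrt2|B_t| .
\]
Put $\mathcal M=2^{-1/2}\int_0^\gamma\langle u_t,\dif B_t\rangle$. By Girsanov's theorem and data processing, the last term in \eqref{wti} is at most
\[
\log\E e^{\mathcal M+\langle\mathcal M\rangle/2}\le\tfrac12\log\E e^{3\langle\mathcal M\rangle}\le C|x-y|^2/\gamma+C\gamma^2D .
\]
The first inequality is Cauchy--Schwarz. The second uses $\E\exp(C\int_0^\gamma|B_t|^2\dif t)\le(1-2C\gamma^2)^{-d/2}$, which follows from Jensen's inequality in $t$. This bound also verifies Novikov's condition.

It remains to show that $\KL(\delta_xQ|\varrho)\le C\gamma^2D$. Drop the step index, and put
\[
\Delta_i=b(x-s_ib(x)+\sqrt2\beta_i)-b(x),\qquad\text{so that}\quad\|\Delta_i\|_2^2\le C\gamma D .
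\]
Under (I), convexity of relative entropy gives the bound $\E|\gamma\sum_iH_i\Delta_i|^2/(4\gamma)\le C\gamma^2D$.

Under (S) we use an anticipating change of variables, in the spirit of \cite{Zh}. Let $\sigma$ be the second largest marked time $s_i$, with $\sigma=0$ if there are fewer than two marks. Condition on the marks, on $(B_t)_{t\le\sigma}$, and on the Brownian bridge over $[\sigma,\gamma]$. Then $\zeta=(B_\gamma-B_\sigma)/\sqrt{\gamma-\sigma}$ is still standard Gaussian. The output of the step is
\[
x-\gamma b(x)+\sqrt2B_\sigma+\sqrt{2(\gamma-\sigma)}\,\{\zeta+\psi(\zeta)\},\qquad\psi=-\frac{\gamma\sum_iH_i\Delta_i}{\sqrt{2(\gamma-\sigma)}} .
\]
Replacing $\psi$ by zero gives the unconditional law $\varrho$. Only the last marked term depends on $\zeta$. Hence $\psi$ is $\gamma$-Lipschitz, and $\nabla\psi$ is symmetric almost everywhere. For $\gamma\le1/2$, change of variables and Gaussian integration by parts give
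\begin{align*}
\KL\big(\Lc(\zeta+\psi(\zeta))\,\big|\,N(0,I)\big)
&=\E_\zeta\big[\tfrac12|\psi|^2+\operatorname{tr}\nabla\psi-\log\det(I+\nabla\psi)\big]\\
&\le\tfrac12\E_\zeta|\psi|^2+d\gamma^2 .
\end{align*}
By joint convexity of relative entropy, with $N=\sum_iH_i$,
\[
\KL(\delta_xQ|\varrho)\le d\gamma^2+C\gamma^2D\,\E\Big[\frac{N^2\gamma}{\gamma-\sigma}\Big].
\]
For $0<a<1$, the event $\{\gamma-\sigma\le a\gamma\}$ requires two marks among at most $aK$ grid points. Its probability is thus at most $a^2$. So $\gamma/(\gamma-\sigma)$ is bounded in $L^{3/2}$, uniformly in $K$. H\"older's inequality bounds the last expectation by an absolute constant, which completes the proof.
\end{proof}

\end{document}
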